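\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[1]

\title{Galerkin optimization over convex bodies in $\R^3$ in subquadratic time
for well-spread facet normals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The support points of a polytope with $N$ prescribed facet normals are coupled
by $N(N-1)$ linear inequalities. We show that in $\R^3$, a randomized interior
point method optimizes over such polytopes to accuracy $\eps\ge2^{-N}$ with only
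$N^{3/2+o(1)}\log(1/\eps)$ operations in exact real arithmetic. We assume that
the normals are well spread, as random normals are, that the objective is a sum
of convex piecewise quadratic terms, one for each normal, and that the bodies lie
between two fixed balls. The same bound holds for bivariate convex regression
with random sites of bounded density in a disc. The method rests on a
self-concordant barrier, available in every fixed dimension, which at each point
gives non-negligible weight to only $N^{1+o(1)}$ inequalities.
\end{abstract}

{\small\noindent{\bf Keywords:}
Set optimization, Galerkin approximation, interior point methods, convex regression.}

\section{Introduction}

Galerkin methods for partial differential equations owe much of their success to
the sparsity of the discrete problems. Convexity constraints do not share this
feature. In \cite{Rieger}, the space $\mc{K}_c(\R^d)$ of convex bodies is
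approximated by spaces $\mc{G}_A$ of polytopes with prescribed outer normals
$a_1,\ldots,a_N$, and interior point methods are recommended for the resulting
optimization problems. A member of $\mc{G}_A$ is given by support points
$x_1,\ldots,x_N\in\R^d$ with
\begin{equation}\label{pairs}
a_j^T(x_j-x_i)\ge0\quad\forall\,i\ne j.
\end{equation}
The same inequalities appear in convex regression and in variational problems
over convex functions \cite{Ekeland}. Their quadratic number is the main obstacle
to computations, and the obvious remedy of fixing a regular mesh destroys
convergence \cite{Chone}.

\medskip

The purpose of this article is to show that for $d=3$, the discrete problem can
be solved faster than the inequalities \eqref{pairs} can be written down. Let
$\Delta_A$ be the largest number of normals in a convex cone that covers at most
the fraction $1/N$ of the sphere, and let $\gamma$ be their least distance.
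Theorem \ref{main} provides a randomized algorithm which finds a feasible,
$\eps$-optimal point with
\[\Delta_A^{O(1)}\,N^{3/2+o(1)}\log\frac{1}{\gamma\eps}\]
operations on real numbers, provided that $\log(1/(\gamma\eps))\le N^2$. The
objective is a sum $\sum_i\Phi_i(x_i)$ of maxima of boundedly many convex
quadratics, and the body is confined between two fixed balls. For random normals,
the quantity $\Delta_A$ is at most logarithmic, so the bound applies to Galerkin
spaces with the usual approximation order. It says nothing about unperturbed
grids, where $\Delta_A$ is a power of $N$. Without fast matrix multiplication,
the exponent is $9/5$.

\medskip

The best earlier bound we know is $N^{5/2}$ up to logarithms, which follows for
linear programs from the general method in \cite{LS15}. First-order methods such
as \cite{Siahkamari} depend polynomially on $1/\eps$, and the schemes in
\cite{Aguilera,Merigot} gain sparsity by relaxing convexity. Closest in spirit
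are \cite{Mirebeau}, where subcones with few constraints are selected adaptively
on a grid, and \cite{BCMO}, where logarithms of cell areas serve as a convex
barrier. To our knowledge, no subquadratic bound on the total cost is known for
either. Our exponent $3/2$ matches the one obtained in \cite{DGLSY} for linear
programs with a fixed planar constraint graph.

\medskip

In Section \ref{barriersec}, we construct the barrier. Every support point
responds only to its nearest facets, and a few auxiliary points respond to many.
This hierarchy is modeled on the distance oracles of \cite{Thorup}, and its
analysis uses sections of convex functions, which are familiar from the
Monge-Amp\`ere equation \cite{Caffarelli}. Weights that depend on the current
point were used in a different form in \cite{LS14}.

In Section \ref{optimsec}, we turn the barrier into an algorithm. The relevant
inequalities change along the central path, but they always form a graph with
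small separators. We prove this by adapting the flow argument of
\cite{Matousek}, and we exploit it by nested dissection \cite{LRT}, sampled
preconditioners \cite{LS15} and dyadic lazy updates \cite{LV}.

\section{A barrier for the cone $\mc{W}_A$}\label{barriersec}

In this section, the dimension $d\ge2$ is arbitrary but fixed. We introduce
notation in Section \ref{prelim1} and auxiliary normals in Section \ref{auxsec}.
In Section \ref{weightsec}, we attach a weight to each inequality. Section
\ref{controlsec} shows that the inequalities of large weight control all others,
from which self-concordance is deduced in Section \ref{scsec}.

\subsection{Setting and preliminaries}\label{prelim1}

Let $A\in\R^{N\times d}$ have pairwise distinct rows $a_i^T$ with
$a_i\in S^{d-1}$. For $x=(x_1,\ldots,x_N)\in(\R^d)^N$, we set
\[s_{ij}(x):=a_j^T(x_j-x_i),\quad
\mc{W}_A:=\{x:s_{ij}(x)\ge0\ \forall\,i,j\}.\]
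The interior of $\mc{W}_A$ is given by $s_{ij}>0$ for $i\neq j$. The coordinate
cone $\mc{C}_A$ of \cite{Rieger} consists of the vectors $b=(a_i^Tx_i)_{i=1}^N$
with $x\in\mc{W}_A$, and $\mc{G}_A$ consists of the sets
$Q_{A,b}:=\{y:Ay\le b\}$ with $b\in\mc{C}_A$.

\begin{remark}
If $d=3$ and any three normals are linearly independent, then none of the
inequalities \eqref{pairs} is redundant. Indeed, fix $i\ne j$, let
$v:=a_i\times a_j$, and put $x_k:=a_k+\mu\sign(a_k^Tv)v$. Then $x\in\mc{W}_A$. If
we add to $x_i$ a vector $u\perp a_i$ with $a_j^Tu=3$, and if $\mu$ is large, then
$s_{ij}$ is the only negative slack.
\end{remark}

We denote the closed unit ball by $B$, and we normalize the volume $|\cdot|$ so
that $|B|=1$. The letter $C$ stands for varying constants which depend only on
$d$ and on other parameters declared fixed, and $N$ is assumed to exceed such a
constant. For symmetric matrices, $\preceq$ is the semidefinite order.

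\begin{definition}
A convex function $G\in C^3(Z)$ on an open convex set $Z$ is a self-concordant
barrier with parameter $\nu$ if it tends to $\infty$ at every boundary point of
$Z$ and satisfies
\[|G'''(z)[h,h,h]|\le2G''(z)[h,h]^{3/2},\quad G'(z)[h]^2\le\nu\,G''(z)[h,h]\]
for all $z\in Z$ and all directions $h$.
\end{definition}

By John's theorem, a convex body $D$ with interior points satisfies
$c+J\subset D\subset c+dJ$ for some point $c$ and some centered ellipsoid $J$.
Together with the $\eps$-net theorem of \cite{Haussler}, applied to ellipsoids,
this gives the following fact.

\begin{proposition}[Random nets]\label{nets}
There is a constant $C_0\ge1$ such that for $n\le N$, with probability at least
$1-N^{-2}$, a set of $n$ independent uniform points in $B$ meets every convex set
$D\subset B$ with $|D|\ge C_0n^{-1}\log N$.
\end{proposition}

\subsection{Well-spread and auxiliary normals}\label{auxsec}

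The following quantity measures how well the normals are spread.

\begin{definition}
A closed convex cone $K\subset\R^d$ is thin if $|K\cap B|\le1/N$. We denote by
$\Delta_A$ the largest number of rows of $A$ in a thin cone.
\end{definition}

Let us check that it is small for random normals.

\begin{lemma}\label{random}
Consider at most $N$ independent random points of $S^{d-1}$ whose densities sum
to at most $CN$. With probability $1-O(N^{-2})$, no thin cone contains more than
$\log N$ of them, and their mutual distances are at least $N^{-4}$.
\end{lemma}

\begin{proof}
Multiply the points by independent radii with density $d\rho^{d-1}$ on $[0,1]$.
The new points have densities on $B$ with sum at most $CN$. Among those in a thin
cone, choose $d+1$ that span a simplex of maximal volume. All others lie in the
homothetic copy of this simplex with ratio $-d$ about its centroid, which has
volume at most $d^d/N$. Given the vertices, the probability that $k$ further
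points lie in this copy is at most $C^k/k!$. A union bound over the $N^{d+1}$
choices of vertices proves the first claim. The expected number of pairs at
distance less than $N^{-4}$ is $O(N^{-2})$.
\end{proof}

The lemma covers independent uniform normals. It also covers one uniform normal
from each cell of a partition of the sphere into $N$ cells of equal measure and
diameter $O(N^{-1/(d-1)})$. In this case, the covering radius $\delta_A$ of the
normals, which governs the approximation error of $\mc{G}_A$ in \cite{Rieger},
has the optimal order.

\medskip

From now on, the matrix $A$ and a bound $\Delta\ge\Delta_A$ are given. We write
$f\lesssim g$ if $f\le\Delta^CN^{o(1)}g$, where $o(1)$ is uniform in all data
that are not fixed. Let
\[L:=\lceil\sqrt{\log N}\rceil,\quad R:=N^{1/L},\quad v_k:=C_0R^kN^{-1}\log N.\]
The indices $1,\ldots,N$ have \emph{level} $0$. For $k=1,\ldots,L$, we draw
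$\lceil NR^{-k}\rceil$ independent uniform points $p_j\in B$ and append the
normals $a_j:=p_j/\|p_j\|_2$, whose indices have level $k$. The enlarged matrix
$\bar A$ has $M\le2N$ rows. By Proposition \ref{nets}, Lemma \ref{random} and a
union bound, the following statements hold with probability $1-O(1/N)$.
\begin{itemize}
\item[(A1)] For $1\le k\le L$, every convex set $D\subset B$ with $|D|\ge v_k$
contains a point $p_j$ of level $k$.
\item[(A2)] Every thin cone contains at most $\Delta+\log N$ rows of $\bar A$.
\item[(A3)] Every new row has distance at least $N^{-4}$ from all other rows.
\end{itemize}
We assume (A1)--(A3) in the rest of the paper, and indices run through
$\{1,\ldots,M\}$ unless stated otherwise.

\begin{lemma}\label{count}
A convex set $D$ with $0\in D\subset B$ contains at most
$C\Delta(1+N|D|)\log N$ rows of $\bar A$.
\end{lemma}

\begin{proof}
Let $K$ be the cone generated by the rows lying in $D$ and in one closed orthant.
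Since $\|\cdot\|_1$ is linear on the orthant and $\|a_j\|_1\ge1$, we have
$K\cap d^{-1/2}B\subset D$. Hence hyperplanes through the origin cut $K$ into at
most $1+d^{d/2}N|D|$ thin cones, and (A2) applies.
\end{proof}

\subsection{Sections and weights}\label{weightsec}

Fix $x\in\interior\mc{W}_{\bar A}$, and abbreviate $s_{ij}=s_{ij}(x)$. The function
\[f_i(u):=\max_ku^T(x_k-x_i)\]
is sublinear and nonnegative, and $f_i(a_j)=s_{ij}$. For $t>0$, the \emph{section}
\[D_i(t):=\{u\in B:f_i(u)\le t\}\]
is a convex body with interior points which contains $0$ and $a_i$. Homogeneity
gives
\begin{equation}\label{doubling}
D_i(t)\subset D_i(\mu t)\subset\mu D_i(t)\quad\forall\,\mu\ge1.
\end{equation}
The set $D_i'(t):=\frac34a_i+\frac14D_i(t)$ lies in $D_i(t)$, and its points have
norm at least $1/2$. Therefore
\begin{equation}\label{outer}
p_j\in D_i'(t)\quad\text{implies}\quad s_{ij}\le2t.
\end{equation}

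\medskip

For an index $i$ of level $k$, let
\[m_i:=\lceil C_1\Delta R^{k+1}\log^2N\rceil\]
with a large constant $C_1$. Summing over the levels, we find
$\sum_im_i\lesssim N$. We call $i$ \emph{full} if $m_i\ge M-1$, which is the case
on level $L$. Let $q:=\lceil20\log_2M\rceil$.

\begin{definition}
If $i$ is full, we set $t_i:=\infty$ and $w_{ij}:=1$ for $j\ne i$. Otherwise, the
threshold $t_i>0$ and the weights $w_{ij}$ are determined by
\begin{equation}\label{weights}
w_{ij}=\frac{1}{1+(s_{ij}/t_i)^q},\quad\sum_{j\ne i}w_{ij}=m_i-\frac12.
\end{equation}
We denote $\mc{E}(x):=\{(i,j):i\ne j,\ s_{ij}\le2t_i\}$.
\end{definition}

Note that $w_{ij}\ge1/2$ if $s_{ij}\le t_i$, and that $w_{ij}\le M^{-20}$ outside
$\mc{E}(x)$. The next lemma shows that the section of height $t_i$ is neither too
small nor too large.

\begin{lemma}\label{thresholds}
Let $i$ be an index of level $k$ which is not full, and let $s_i^*$ be the
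$m_i$-th smallest of the numbers $s_{ij}$ with $j\ne i$.
\begin{itemize}
\item[a)] We have $s_i^*/2\le t_i\le2s_i^*$.
\item[b)] We have $|D_i(t_i/2)|\ge(16d)^dv_{k+1}$.
\item[c)] For $\mu\ge1$, we have $\#\{j:s_{ij}\le\mu t_i\}\lesssim\mu^dm_i$.
\end{itemize}
Statement c) also holds for full indices, so $\#\mc{E}(x)\lesssim N$.
\end{lemma}

\begin{proof}
a) The sum in \eqref{weights} increases with $t_i$. It is at most
$m_i-1+M^{-19}$ at $s_i^*/2$ and at least $m_i-M^{-19}$ at $2s_i^*$.

b) By a), the set $D_i(2t_i)$ contains at least $m_i$ rows. If $C_1$ is large,
Lemma \ref{count} yields $|D_i(2t_i)|\ge(64d)^dv_{k+1}$, and \eqref{doubling}
gives the claim.

c) At most $2m_i$ indices $j\ne i$ satisfy $s_{ij}\le t_i$. Cutting $D_i'(t_i/2)$
into disjoint slabs of volume $v_1$ and using (A1) and \eqref{outer}, we obtain
$|D_i'(t_i/2)|\le(2m_i+2)v_1$. Hence $|D_i(\mu t_i)|\le C\mu^dm_iv_1$ by
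\eqref{doubling}. Now apply Lemma \ref{count} and $Nv_1\lesssim1$. For a full
index, we simply have $M\le m_i+1$.
\end{proof}

\subsection{Control of all inequalities}\label{controlsec}

A large section contains an auxiliary normal whose support point can stand in
for $x_i$, and it contains enough normals to determine a linear functional.

\begin{lemma}\label{core}
Let $1\le k\le L$, and assume that $|D_i(t)|\ge(16d)^dv_k$.
\begin{itemize}
\item[a)] There is an index $i'$ of level $k$ with $f_{i'}\le17dt$ on $D_i(t)$.
\item[b)] For every linear functional $\ell$, there is an index $j$ with
$s_{ij}\le2t$ and $\max_{D_i(t)}|\ell|\le32d\,|\ell(a_j)|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $c+J\subset D_i(t)\subset c+dJ$ as in John's theorem. Then $|J/16|\ge v_k$,
and $0\in D_i(t)$ implies $D_i(t)\subset2dJ$. With $c':=\frac34a_i+\frac14c$, we
have $c'+J/4\subset D_i'(t)$.

a) By (A1), there is a point $p_{i'}\in c'+J/8$ of level $k$. The function
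$\ell:=f_i-f_{i'}$ is linear. It is at most $t$ on
$p_{i'}+J/8\subset D_i(t)$, and $\ell(p_{i'})=f_i(p_{i'})\ge0$. As $J=-J$, it
follows that $|\ell|\le8t$ on $J$. Hence $f_{i'}=f_i-\ell\le t+16dt$ on $D_i(t)$.

b) We may assume that $\ell(c')\ge0$. Let $u$ maximize $\ell$ on $J$, and choose
$p_j\in c'+u/8+J/16$. Then $s_{ij}\le2t$ by \eqref{outer}, and
$\ell(a_j)\ge\ell(p_j)\ge\ell(u)/16$, while $|\ell|\le2d\,\ell(u)$ on $D_i(t)$.
\end{proof}

The following proposition is the key step. It states that a perturbation which
changes the slacks below the thresholds by a small relative amount changes
\emph{every} slack by a small relative amount.

\begin{proposition}\label{control}
There is a number $\Lambda=(C\log N)^L=N^{o(1)}$, independent of $x$, such that
all $h\in(\R^d)^M$ satisfy
\[\max_{i\ne j}\frac{|s_{ij}(h)|}{s_{ij}}
\le\Lambda\max\Big\{\frac{|s_{ij}(h)|}{s_{ij}}:i\ne j,\ s_{ij}\le t_i\Big\}.\]
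\end{proposition}

\begin{proof}
By scaling, it suffices to assume that the maximum on the right is at most one
and to bound the left-hand side by $\Lambda$. We construct numbers
$\Lambda_k\ge1$ with $|s_{ij}(h)|\le\Lambda_ks_{ij}$ for all $i$ of level $k$ and
all $j$. Indices of level $L$ are full, so we can take $\Lambda_L=1$.

\medskip

Let $k<L$, assume that $\Lambda':=\Lambda_{k+1}$ is known, and consider an index
$i$ of level $k$ and an index $j$ with $s_{ij}>t_i$. By \eqref{doubling}, the
volume of $D_i(t)$ is continuous in $t$, and by Lemma \ref{thresholds}b, it is at
least $1/N$ for $t\ge t_i/2$. Hence there are heights
\[t_i/2=\tau_0<\tau_1<\ldots<\tau_n=s_{ij}\]
with $n\le C\log N$ and $|D_i(\tau_{l+1})|\le2|D_i(\tau_l)|$. For a linear
functional $\ell$, the volume of a convex body $D$ between two level sets of
$\ell$ is at most $d|D|$ times the difference of the levels, divided by the
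length of $\ell(D)$. As all sections contain the origin, this implies
\begin{equation}\label{widths}
\max_{D_i(\tau_{l+1})}|\ell|\le4d\max_{D_i(\tau_l)}|\ell|.
\end{equation}

Lemmas \ref{thresholds}b and \ref{core}a provide indices $i_0,\ldots,i_n$ of level
$k+1$ with $f_{i_l}\le C\tau_l$ on $D_i(2\tau_l)$. By the induction hypothesis,
\begin{equation}\label{proxy}
|a_m^T(h_m-h_{i_l})|\le C\Lambda'\tau_l
\quad\text{for all $m$ with }s_{im}\le2\tau_l.
\end{equation}
Subtracting \eqref{proxy} for $l$ and $l+1$, we see that
$\ell(u):=u^T(h_{i_{l+1}}-h_{i_l})$ satisfies $|\ell(a_m)|\le C\Lambda'\tau_{l+1}$
whenever $s_{im}\le2\tau_l$. By Lemma \ref{core}b and \eqref{widths}, we have
$|\ell|\le C\Lambda'\tau_{l+1}$ on $D_i(\tau_{l+1})$. This set contains the point
$(\tau_{l+1}/s_{ij})a_j$, so
\begin{equation}\label{link}
|a_j^T(h_{i_{l+1}}-h_{i_l})|\le C\Lambda's_{ij},\quad l=0,\ldots,n-1.
\end{equation}
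If $s_{im}\le2\tau_0=t_i$, then $|a_m^T(h_m-h_i)|\le2\tau_0$ by assumption.
Combining this with \eqref{proxy} for $l=0$ and arguing as before, we find
\begin{equation}\label{firstlink}
|a_j^T(h_{i_0}-h_i)|\le C\Lambda's_{ij}.
\end{equation}
Adding \eqref{firstlink}, the estimates \eqref{link}, and \eqref{proxy} with $l=n$
and $m=j$, we arrive at $|s_{ij}(h)|\le C\Lambda's_{ij}\log N$. Thus we can take
$\Lambda_k=C\Lambda_{k+1}\log N$.
\end{proof}

\subsection{Self-concordance}\label{scsec}

Let $\chi(u):=q^{-1}\log(1+\exp(qu))$. If $i$ is full, we set
$\psi_i(x):=-\sum_{j\ne i}\log s_{ij}(x)$. Otherwise, we set
\begin{equation}\label{psi}
\psi_i(x):=\min_{\theta\in\R}\Big\{-\big(m_i-\tfrac12\big)\theta
+\sum_{j\ne i}\chi\big(\theta-\log s_{ij}(x)\big)\Big\}.
\end{equation}
This is a smoothed sum of the largest terms $-\log s_{ij}$. The minimizer is
$\theta=\log t_i$, which is smooth in $x$, and the corresponding values of
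$\chi'$ are the weights $w_{ij}$. Our barrier is
\[F:=\kappa\sum_i\psi_i,\quad\kappa:=36q^2\Lambda^2.\]
For a pair $e=(i,j)$ with $i\ne j$ and a direction $h$, we write
\[\eta_e:=\frac{s_e(h)}{s_e(x)},\quad
\delta_e:=|(\log s_e)'(x)[h]|+|(\log w_e)'(x)[h]|.\]
Proposition \ref{control} implies
\begin{equation}\label{dominate}
\|\eta\|_\infty^2\le2\Lambda^2\sum_ew_e\eta_e^2.
\end{equation}

\begin{theorem}\label{barrier}
Under (A1) and (A2), the function $F$ is a self-concordant barrier on
$\interior\mc{W}_{\bar A}$ with parameter $\kappa\sum_ew_e\lesssim N$. At every
point $x$, all but $\lesssim N$ weights are at most $M^{-20}$, and
\begin{align}
&F'[h]=-\kappa\sum_ew_e\eta_e,\quad
\kappa\sum_ew_e\eta_e^2\le F''[h,h]\le(1+q)\kappa\sum_ew_e\eta_e^2,\label{derivs}\\
&\max_e\delta_e^2\le F''[h,h],\quad\sum_ew_e\delta_e^2\le F''[h,h].\label{rates}
\end{align}
\end{theorem}

\begin{proof}
Let $i$ not be full, and let $\theta(\tau)$ be the minimizer in \eqref{psi} at
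$x+\tau h$. With $c_j:=qw_{ij}(1-w_{ij})$, differentiation of \eqref{weights}
gives $\theta'(0)=\sum_jc_j\eta_{ij}/\sum_jc_j$. In particular, the numbers
$u_j:=\theta'(0)-\eta_{ij}$ satisfy
\[|u_j|\le2\|\eta\|_\infty,\quad\sum_jc_ju_j^2\le\sum_jc_j\eta_{ij}^2.\]
Replacing $\theta(\tau)$ by $\theta(0)+\tau\theta'(0)$ changes the expression in
\eqref{psi} by $O(\tau^4)$, because $\theta(\tau)$ is a critical point. Hence the
first three derivatives of $\psi_i$ in direction $h$ are
\begin{align*}
\psi_i'&=-\sum_jw_{ij}\eta_{ij},\qquad
\psi_i''=\sum_j\big(w_{ij}\eta_{ij}^2+c_ju_j^2\big),\\
\psi_i'''&=\sum_j\big(q(1-2w_{ij})c_ju_j^3+3c_ju_j\eta_{ij}^2-2w_{ij}\eta_{ij}^3\big).
\end{align*}
For full indices, these formulas hold with $c_j=u_j=0$. Since $c_j\le qw_{ij}$,
they imply \eqref{derivs} and $|F'''|\le8q\|\eta\|_\infty F''$. By
\eqref{dominate} and the choice of $\kappa$, we have
$4q\|\eta\|_\infty\le(F'')^{1/2}$, so $|F'''|\le2(F'')^{3/2}$.

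The Cauchy-Schwarz inequality and \eqref{derivs} yield
$(F')^2\le\kappa(\sum_ew_e)F''$, and the sum $\sum_ew_e\le\sum_im_i$ does not
depend on $x$. As $\chi(u)\ge\alpha u$ for $\alpha\in[0,1]$, we have
$\psi_i\ge-\alpha\sum_{j\ne i}\log s_{ij}$ with $\alpha=(m_i-\frac12)/(M-1)$, so
$F$ tends to $\infty$ at the boundary. The number of large weights was bounded in
Lemma \ref{thresholds}.

Finally, we have $(\log w_{ij})'[h]=q(1-w_{ij})u_j$. Therefore
$\delta_e\le3q\|\eta\|_\infty$ and $\sum_ew_e\delta_e^2\le2q\sum_i\psi_i''$, which
proves \eqref{rates}.
\end{proof}

\section{Galerkin optimization in $\mc{K}_c(\R^3)$}\label{optimsec}

From now on, let $d=3$. We state the problem and some known tools in Section
\ref{prelim2}, evaluate the weights in Section \ref{evalsec}, and solve linear
systems in Section \ref{linsec}. Section \ref{pathsec} describes the
path-following scheme, and Section \ref{lazysec} its preconditioner. The main
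result and two applications follow in Section \ref{concrete}.

\subsection{Preliminaries}\label{prelim2}

Fix $r\in(0,1/2]$. We consider the problem
\begin{equation}\label{problem}
\min_{x\in\mc{W}_A}\sum_{i=1}^N\Phi_i(x_i)\quad\text{subject to}\quad
\|x_i\|_2\le1,\ a_i^Tx_i\ge r,\quad i=1,\ldots,N,
\end{equation}
where $\Phi_i=\max_l\Phi_{il}$ is the maximum of a fixed number of convex
polynomials of degree at most two with $|\Phi_{il}|\le1$ on $B$. The constraints
say that the $x_i$ are support points of a convex body between $rB$ and $B$.

An \emph{operation} is an exact arithmetic operation, a comparison, an evaluation
of $\exp$ or $\log$, or a uniform random draw. Matrices of order $n$ can be
multiplied and inverted with $O(n^\omega)$ operations, where we use
$\omega=12/5$ for fast algorithms \cite{Bunch,CW} and $\omega=3$ for the
classical ones.

\medskip

The following facts can be found in Chapter 4 of \cite{Nesterov}. We write
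$\|\cdot\|_z$ for the norm defined by $G''(z)$ and $\|\cdot\|_z^*$ for its dual.

\begin{proposition}[Self-concordant barriers]\label{scfacts}
The negative logarithm of a concave quadratic is a self-concordant barrier with
parameter one, and barriers and their parameters can be added. A barrier $G$ with
parameter $\nu\ge1$ on a bounded set $Z$ has the following properties at each
$z\in Z$.
\begin{itemize}
\item[a)] If $\rho:=\|y-z\|_z<1$, then $y\in Z$ and
$(1-\rho)^2G''(z)\preceq G''(y)\preceq(1-\rho)^{-2}G''(z)$.
\item[b)] If $y\in Z$ and $G'(z)[y-z]\ge0$, then $\|y-z\|_z\le3\nu$.
\item[c)] If the decrement $\lambda(c,z):=\|c+G'(z)\|_z^*$ is at most $1/4$, then
$c^Tz\le\inf_{y\in Z}c^Ty+2\nu$, and the minimizer $z^*$ of $c^Ty+G(y)$ satisfies
$\|z^*-z\|_z\le2\lambda(c,z)$.
\end{itemize}
\end{proposition}

The next result is from \cite{Chan}, in the deterministic form of \cite{CT}.

\begin{proposition}[Lowest planes]\label{planes}
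Any $n$ affine functions on $\R^2$ can be preprocessed with $O(n\log n)$
operations so that the $k$ smallest of them at a query point are found with
$O(k+\log n)$ operations.
\end{proposition}

Part a) below is the flow-cut theorem of \cite{FHL}, applied as in Section 3 of
\cite{Marx}. Part b) is proved in \cite{BGS}, and part c) is elementary.

\begin{proposition}[Treewidth]\label{twfacts}
Consider a graph with $n\ge2$ nodes, $m$ edges and treewidth $w\ge1$.
\begin{itemize}
\item[a)] There is a random path with independent, identically distributed
endpoints which contains each node with probability at most $Cw^{-1}\log n$.
\item[b)] A randomized algorithm finds, with high probability, a tree
decomposition of width $O(w\log^3n)$ with $(n+m)^{1+o(1)}$ operations.
\item[c)] Given a tree decomposition, a set $Y$ of nodes and $p\ge1$, one finds in
linear time at most $p$ bags whose removal leaves components with at most $\#Y/p$
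nodes of $Y$ each.
\end{itemize}
\end{proposition}

The last tool is a special case of Theorem 1.1 in \cite{Tropp}.

\begin{proposition}[Matrix Chernoff bound]\label{chernoff}
Let $X$ be a sum of independent positive semidefinite matrices of order $n$ with
positive definite mean $H$. If each summand is deterministic or $\preceq\alpha H$,
then $H/2\preceq X\preceq2H$ with probability at least $1-2n\exp(-1/(8\alpha))$.
\end{proposition}

\subsection{Evaluation of the weights}\label{evalsec}

The thresholds can be found without inspecting all slacks.

\begin{lemma}\label{evaluate}
Given $x\in\interior\mc{W}_{\bar A}$, a deterministic algorithm computes with
$\lesssim N$ operations a superset of $\mc{E}(x)$ and approximate thresholds which
reproduce every $\log w_e$ up to an error of $M^{-18}$.
\end{lemma}

\begin{proof}
Sort the indices $j$ into six classes according to the facet of the cube
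$[-1,1]^3$ that contains $a_j/\|a_j\|_\infty$. Within a class, the numbers
$s_{ij}':=s_{ij}/\|a_j\|_\infty$ are affine functions of two coordinates of $x_i$,
plus a term that is independent of $j$. Hence Proposition \ref{planes} applies.

For an index $i$ which is not full, find the $m_i$-th smallest number $s'$ among
the $s_{ij}'$ with $j\ne i$. By doubling $k$, list all $j$ with
$s_{ij}'\le4\sqrt3s'$. Since $s_{ij}\le s_{ij}'\le\sqrt3s_{ij}$, this list
contains all $j$ with $s_{ij}\le4s_i^*$ and only indices with
$s_{ij}\le12s_i^*\le24t_i$. By Lemma \ref{thresholds}, it has length
$\lesssim m_i$, and it covers the pairs $(i,j)\in\mc{E}(x)$.

Let $S(\theta)$ be the sum in \eqref{weights} with $\exp\theta$ in place of $t_i$.
For $\exp\theta\in[s_i^*/2,2s_i^*]$, the omitted indices contribute at most
$M^{-19}$. As $0\le S'\le qM$, bisection finds $\theta$ with
$|S(\theta)-m_i+\frac12|\le3M^{-19}$ in $O(\log N)$ steps. Whenever $S$ has
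distance at least $1/4$ from the integers, we have
$S'=q\sum_jw_{ij}(1-w_{ij})\ge q/8$. Thus $q|\theta-\log t_i|\le24M^{-19}$, which
bounds the error of $\log w_{ij}$.
\end{proof}

\subsection{Linear systems}\label{linsec}

In this section, we fix $x\in\interior\mc{W}_{\bar A}$ with $\|x_i\|_2\le1$ and
$b_i:=a_i^Tx_i\ge r$ for all $i$, as well as a set $E\subset\mc{E}(x)$. Let
$\mc{B}$ be the bipartite graph which has a \emph{point node} and a \emph{normal
node} for each index, and in which the point $i$ is joined to the normal $j$ if
$(i,j)\in E$ or $i=j$.

We say that the point $i$ and the normal $j$ are in \emph{conflict} if
$s_{ij}\le8t_i/r$. Every edge of $\mc{B}$ is a conflict, and by Lemma
\ref{thresholds}c, there are $\lesssim N$ conflicts. If two normals $j,l$ are
joined to the point $i$, we call a shortest arc from $a_j$ to $a_l$ on $S^2$ an
\emph{arc of $i$}. Arcs can only cross in the presence of a conflict.

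\begin{lemma}\label{crossing}
If an arc of $i$ meets an arc of $i'$, and if $t_{i'}\le t_i$, then $i$ is in
conflict with an endpoint of the second arc.
\end{lemma}

\begin{proof}
All slacks are at most $2$, so we may assume that $2t_i<r/2$. Let $j,l$ and
$j',l'$ be the endpoints. For a convex combination $u$ of $a_j$ and $a_l$, let $b$
be the same combination of $b_j$ and $b_l$. Then
\[b-u^Tx_i\le2t_i,\quad b-u^Tx_{i'}\ge0.\]
It follows that $\|u\|_2\ge u^Tx_i\ge r/2$ and $u^T(x_{i'}-x_i)\le2t_i$. Define
$u'$ and $b'$ in the same way for the second arc. Since the arcs meet, we can
arrange that $u'=\mu u$ with $0<\mu\le2/r$. Then
\[\min\{s_{ij'},s_{il'}\}\le b'-u'^Tx_i
=(b'-u'^Tx_{i'})+\mu u^T(x_{i'}-x_i)\le2t_i+4t_i/r\le8t_i/r.\qedhere\]
\end{proof}

This weak form of planarity suffices to bound the treewidth.

\begin{lemma}\label{treewidth}
If a set $V$ of nodes contains $W\ge1$ conflicts, then the subgraph of $\mc{B}$
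induced by $V$ has treewidth at most $C\sqrt W\log N$.
\end{lemma}

\begin{proof}
Consider the random path from Proposition \ref{twfacts}a in this subgraph, and let
$\alpha$ be the largest probability with which it contains a node. It suffices to
show that $1/\alpha\le C\sqrt W$.

Draw ten independent endpoints $y_1,\ldots,y_5,y_1',\ldots,y_5'$. Given these,
draw independent paths $P_{kl}$ from $y_k$ to $y_l$ for $k<l$, and $P_k$ from
$y_k$ to $y_k'$, according to the conditional law of the random path. The set
$V_{kl}:=P_k\cup P_{kl}\cup P_l$ contains each node with probability at most
$3\alpha$, and sets belonging to disjoint pairs $\{k,l\}$ are independent.

With probability at least $1-45\alpha$, the ten endpoints are distinct. In this
case, let $o_k$ be the first normal node of $P_k$. Then $V_{kl}$ contains a walk of
positive length from $o_k$ to $o_l$. Joining its consecutive normals by arcs of
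the points between them, we obtain a drawing of the complete graph $K_5$ on $S^2$.
By the van Kampen-Flores theorem, the curves of two disjoint edges meet. By Lemma
\ref{crossing}, one of the two corresponding sets $V_{kl}$ contains a point in
conflict with a normal in the other. There are $30$ ordered pairs of disjoint
edges, so $1-45\alpha\le30W(3\alpha)^2$.
\end{proof}

Now we apply nested dissection. The graph $\mc{B}$ may have dense parts, and for
this reason we split the two types of boundary nodes separately.

\begin{proposition}\label{dissection}
Let $H$ be a symmetric positive definite matrix of $M\times M$ blocks of order
four, whose block $(i,j)$ vanishes unless $i=j$, $(i,j)\in E$ or $(j,i)\in E$.
After a preprocessing with $\lesssim N^{\omega/2}$ operations, which fails with
probability at most $N^{-10}$, the following statements hold.
\begin{itemize}
\item[a)] A product $H^{-1}v$ costs $\lesssim N$ operations.
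\item[b)] A growing principal submatrix of $H^{-1}$ of order $\lesssim\sqrt N$ can
be maintained with $\lesssim N\rho^{\omega-2}$ operations for each batch of $\rho$
new rows and columns.
\end{itemize}
\end{proposition}

\begin{proof}
We build a tree of \emph{pieces} $U\subset\{1,\ldots,M\}$, starting from the whole
set. Let $\partial^-U$ be the set of all $i\notin U$ with $(i,j)\in E$ for some
$j\in U$, let $\partial^+U$ be the set of all $j\notin U$ with $(i,j)\in E$ for
some $i\in U$, and let $\partial U$ be their union. Let $W(U)$ be the number of
conflicts with at least one index in $U$.

Let $\mc{B}^-$ be the subgraph of $\mc{B}$ induced by all nodes of $U$ and the
point nodes of $\partial^-U$. Let $\mc{B}^+$ be induced by all nodes of $U$ and
the normal nodes of $\partial^+U$. Nodes of the same type are never in conflict,
so each of these graphs contains at most $W(U)$ conflicts. By Lemma
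\ref{treewidth} and Proposition \ref{twfacts}b, repeated $C\log N$ times, we
obtain tree decompositions of width $\lesssim\sqrt{W(U)}$ with $\lesssim W(U)$
operations.

Apply Proposition \ref{twfacts}c with $p:=\lceil R\rceil$ three times: to the
boundary nodes in $\mc{B}^-$, to the boundary nodes in $\mc{B}^+$, and to the
normal nodes of $U$ in $\mc{B}^+$. Let $S$ be the set of indices occurring in the
selected bags, so that $\#S\lesssim\sqrt{W(U)}$. In each of the two graphs, group
the remaining components greedily into $O(p)$ classes with at most
$2\#\partial U/p$ boundary nodes each.

Every component of $U\setminus S$ with respect to $E$ has at most $\#U/p$
elements, and its nodes lie in one class of $\mc{B}^-$ and in one class of
$\mc{B}^+$. Group components with the same pair of classes greedily into sets of
size at most $2\#U/p$. These $O(p^2)$ sets are the children $U'$ of $U$, and they
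satisfy $\#\partial U'\le\#S+4\#\partial U/p$. Hence
\[\sum_{U'}(\#\partial U')^2\le C(\#\partial U)^2+Cp^2(\#S)^2.\]
The tree has depth $O(L)$. The pieces at any one depth are disjoint, so their
numbers $W(U)$ sum to $\lesssim N$. With $S_U:=S\cap U$ and
$n_U:=\#S_U+\#\partial U$, and because $p^2C^{O(L)}=N^{o(1)}$, we conclude that
\begin{equation}\label{fronts}
\sum_Un_U^2\lesssim N.
\end{equation}

\medskip

Eliminate the blocks in the sets $S_U$ from the leaves to the root. The step at
$U$ involves only the indices in $S_U\cup\partial U$ and costs $O(n_U^\omega)$
operations, which sum to $\lesssim N^{\omega/2}$ by \eqref{fronts}. The result is a
factorization $H^{-1}=K^TDK$. Here $D$ has one diagonal block for each $S_U$, and
$K$ is a product of one factor for each piece, which adds a linear function of the
coordinates in $S_U$ to those in $\partial U$. Thus \eqref{fronts} implies a).

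To prove b), we store the columns of $K$ and $DK$ that belong to the submatrix.
The set $\partial U$ is covered by the sets $S_V$ of the ancestors $V$ of $U$, so
each column involves only the $O(L)$ pieces on a path to the root. If $\rho_U$ of
the new columns involve $U$, then the work at $U$ is
$O(n_U^2\rho^{\omega-2}+n_U^{\omega-1}\rho_U)$. Since $n_U,\rho\lesssim\sqrt N$,
this sums to $\lesssim N\rho^{\omega-2}$. If $\bar\rho_U\ge\rho_U$ of all stored
columns involve $U$, then the contribution of $S_U$ to the new entries of $K^TDK$
costs $\lesssim\bar\rho_U\sqrt N\rho^{\omega-2}$ operations. As
$\sum_U\bar\rho_U\lesssim\sqrt N$, the claim follows.
\end{proof}

\subsection{Following the central path}\label{pathsec}

Every feasible point of \eqref{problem} extends to the auxiliary normals, with the
same constraints, by taking support points of
$\conv(\{x_1,\ldots,x_N\}\cup rB)$. Set $\Phi_i:=0$ for $i>N$. For
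$z=(x_i,\zeta_i)_{i=1}^M$, we define $G(z):=F(x)+\sum_iG_i(x_i,\zeta_i)$ with
\[G_i:=-\log(1-\|x_i\|_2^2)-\log(a_i^Tx_i-r)-\log(2-\zeta_i)
-\sum_l\log(\zeta_i-\Phi_{il}(x_i)).\]
By Theorem \ref{barrier}, this is a self-concordant barrier with parameter
$\nu\lesssim N$ on a bounded set $Z$. The infimum of $c^Tz:=\sum_i\zeta_i$ on $Z$
is the optimal value of \eqref{problem}, and each $z\in Z$ yields a feasible point
of \eqref{problem} with value at most $c^Tz$. By Lemma \ref{evaluate} and
statements \eqref{derivs} and \eqref{rates}, we can compute a vector $g(z)$ with
\[\|g(z)-G'(z)\|_z^*\le1/N\]
using $\lesssim N$ operations.

Let $\gamma\in(0,1/2]$ be a lower bound for the distances between the rows of $A$,
let $\eps\in(0,1/2]$, and let $z_0$ be the point with $x_i=\frac34a_i$ and
$\zeta_i=\frac32$. The next lemma is the usual short-step scheme, arranged so that
a crude preconditioner is enough.

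\begin{lemma}\label{path}
Let $1\le\beta\le N^{1/4}$ and $\lambda_0:=1/(100\sqrt\beta)$. There are vectors
$c_0,\ldots,c_{n^*}$, determined in advance, with
$n^*\le C\sqrt{\beta\nu}\log(N/(\gamma\eps))$ and the following properties.
\begin{itemize}
\item[a)] We have $\lambda(c_0,z_0)\le\lambda_0$, and
$\lambda(c_{n^*},z)\le\lambda_0$ implies $c^Tz\le\inf_{y\in Z}c^Ty+\eps$.
\item[b)] If $\lambda(c_n,z)\le\lambda_0/4$, then $\lambda(c_{n+1},z)\le\lambda_0$.
\item[c)] If $\lambda(c_n,z_n)\le\lambda_0$ and $H\preceq G''(z_n)\preceq\beta H$,
then $O(\beta\log2\beta)$ evaluations of $g$ and products with $H^{-1}$ yield a
point $z_{n+1}$ with $\lambda(c_n,z_{n+1})\le\lambda_0/4$.
\end{itemize}
\end{lemma}

\begin{proof}
At $z_0$, we have $s_{ij}=\frac38\|a_i-a_j\|_2^2$. By (A3), the number
$\sigma:=\min\{\gamma,N^{-4}\}^2/20$ satisfies $z_0+\sigma(z_0-Z)\subset Z$.
Proposition \ref{scfacts}b gives $\|z-z_0\|_{z_0}\le3\nu/\sigma$ for all $z\in Z$,
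so the functional $c_0:=-g(z_0)$ oscillates by at most $12\nu^{3/2}/\sigma$ on
$Z$. The functional $c$ oscillates by at most $3M$. By Proposition \ref{scfacts}a,
the oscillation of a functional bounds its norm $\|\cdot\|_z^*$ for every $z$.

Let $\theta:=\lambda_0/(4\sqrt\nu)$. Multiply $c_0$ repeatedly by $1-\theta$ until
the bound on the oscillation is below $\lambda_0/4$. Continue with
$\lambda_0c/(12M)$, and multiply by $1+\theta$ until the factor of $c$ exceeds
$2\nu/\eps$. Statement a) follows from Proposition \ref{scfacts}c. Statement b)
follows from $\|c_n\|_z^*\le\sqrt\nu+1$, and at the switch from the bounds on the
oscillations.

For c), let $z^*$ minimize $c_n^Tz+G(z)$. By Proposition \ref{scfacts}, the ball
$\|z-z^*\|_H\le2\lambda_0$ contains $z_n$, and on this ball, we have
$H/4\preceq G''\preceq4\beta H$. Hence the step
$z^+:=z-(4\beta H)^{-1}(c_n+g(z))$ satisfies
\[\|z^+-z^*\|_H\le\Big(1-\frac{1}{16\beta}\Big)\|z-z^*\|_H+\frac{1}{2\sqrt\beta N}.\]
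The iterates stay in the ball, and $\lambda(c_n,z)\le8\beta\|z-z^*\|_H$ drops
below $\lambda_0/4$ after $O(\beta\log2\beta)$ steps.
\end{proof}

\subsection{Maintaining the preconditioner}\label{lazysec}

A new factorization in every step would lead to the exponent $(1+\omega)/2$. We
save more by factorizing rarely and correcting only a few terms in between.

\begin{proposition}\label{lazy}
Assume that $\log(1/(\gamma\eps))\le N^2$. For some $\beta=N^{o(1)}$ and with
probability $1-O(1/N)$, all steps of the scheme from Lemma \ref{path} can be
carried out at an average cost of $\lesssim N$ operations if $\omega=12/5$, and of
$\lesssim N^{13/10}$ operations if $\omega=3$.
\end{proposition}

\begin{proof}
Let $\Gamma:=C_2\Lambda^2\log N$ and $\beta:=C_2q\Gamma$ with a large constant
$C_2$, and let $\vartheta:=1/\log_2N$. Then $3\lambda_0\le\vartheta/8$, and
$\nu\le C\kappa M^2$ gives $n^*\le N^4$. Let $z_n^*$ minimize $c_n^Tz+G(z)$. These
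points do not depend on the random choices below. We measure the length of curves
in the norms $\|\cdot\|_z$. By Lemma \ref{path}b and Proposition \ref{scfacts}, the
segment from $z_n^*$ to $z_{n+1}^*$ has length at most $3\lambda_0$. As long as
the scheme runs correctly, the same is true of the segment from $z_n$ to $z_n^*$.
By \eqref{rates} and Lemma \ref{evaluate}, the values of $\log s_e$ and $\log w_e$
computed at $z_n$ then differ from the exact values at $z_n^*$ by at most
$\vartheta/4$ in total.

\medskip

\emph{Step 1: Sampling.} Write $s_e(x)=u_e^Tz$, let $H^0(z)$ be the block diagonal
Hessian of $\sum_iG_i$, and put
\[H(z):=H^0(z)+\kappa\sum_ew_e\frac{u_eu_e^T}{s_e^2},\quad
H_E(z):=H^0(z)+\kappa\sum_{e\in E}\frac{u_eu_e^T}{s_e^2}.\]
By \eqref{derivs}, we have $H\preceq G''\preceq(1+q)H$. Each pair $e$ receives an independent uniform number
$\xi_e\in[0,1]$, which is drawn when it is first needed. With probability at least
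$1-M^{-3}$, all $\xi_e$ exceed $M^{-5}$.

Let $E_\alpha(z):=\{e:\xi_e\le\alpha\Gamma w_e(z)\}$ with $\alpha\in\{1/3,27\}$. If
we multiply the term of $e$ in $H_{E_\alpha}$ by $\max\{w_e,1/(\alpha\Gamma)\}$, we
obtain a random matrix with mean $H$. By \eqref{dominate}, its random summands are
$\preceq2\Lambda^2H/(\alpha\Gamma)$. Proposition \ref{chernoff} shows that with
probability $1-O(1/N)$, we have
\begin{equation}\label{sampled}
H/2\preceq H_{E_\alpha}\preceq54\Gamma H\quad\text{at all points }z_n^*.
\end{equation}

\medskip

\emph{Step 2: Lazy updates.} Let $\varrho_e(n)$ be the value of
$\log(\Gamma w_e/\xi_e)$ computed at $z_n$. We store a set $E$, a slack for each
$e\in E$, and a copy of each block of $H^0$. Let $\tilde H$ be the matrix $H_E$
formed from these data. To \emph{refresh} a block means to store its current value.
To refresh a pair $e$ means to store its current slack and to let $e\in E$ if and
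only if $\varrho_e(n)\ge-1$.

Let $T$ be the largest power of two with $T\le N^{1/5}$. If $T$ divides $n$, we
refresh everything. Otherwise, for each $k$ such that $2^k$ divides $n$, we compare
the steps $n-2^k$ and $n$, and we refresh
\begin{itemize}
\item[i)] every block whose quadratic form changed by a factor outside
$[\exp(-\vartheta),\exp\vartheta]$ in some direction, and
\item[ii)] every pair $e$ such that $\varrho_e\ge-2$ at one of the two steps, and
the absolute changes of $\varrho_e$ and $\log s_e$ sum to at least $\vartheta$.
\end{itemize}
Pairs with $\varrho_e\ge-2$ belong to $\mc{E}(x)$, so these tests cost $\lesssim N$
operations.

The time since the last refresh of an item is a union of at most $2\log_2T$ dyadic
intervals on which the test did not apply. By induction along these intervals, if
$\varrho_e\ge-1$ holds either now or at the last refresh, then $\varrho_e$ and
$\log s_e$ have changed by less than one. Hence
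\[E_{1/3}(z_n^*)\subset E\subset E_{27}(z_n^*),\]
the set $E$ is contained in $\mc{E}(x)$ at the current point, and the stored slacks
and blocks are correct up to constant factors. By \eqref{sampled}, a fixed multiple
of $\tilde H$ satisfies the assumption of Lemma \ref{path}c. By induction on $n$,
the scheme runs correctly.

\medskip

\emph{Step 3: The number of updates.} We claim that a comparison over $2^k$ steps
refreshes $\lesssim4^k$ items. The points $z_{n-2^k}$ and $z_n$ are joined by a
curve of length at most $2^k$. Along this curve, self-concordance of $G_i$ bounds
the logarithmic rate of change of the $i$-th block by $2G_i''[\dot z,\dot z]^{1/2}$,
and $\sum_iG_i''\preceq G''$. By Minkowski's integral inequality, at most
$4^{k+1}/\vartheta^2$ blocks satisfy i).

Let $Y$ be the set of pairs for which the absolute changes of $\log w_e$ and
$\log s_e$ between $z_{n-2^k}^*$ and $z_n^*$ sum to at least $\vartheta/2$, and let
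$\hat w_e$ be the larger of the two weights. A pair satisfying ii) lies in $Y$ and
has $\xi_e\le27\Gamma\hat w_e$. Join the two points by a curve of length at most
$2^k$. For $e\in Y$, follow it from the end with weight $\hat w_e$ until the integral
of $\delta_e$ reaches $\vartheta/2$. On this part, we have $w_e\ge\hat w_e/2$, so
$\int\sqrt{w_e}\,\delta_e\ge\vartheta\sqrt{\hat w_e}/3$. Minkowski's inequality and
\eqref{rates} yield
\[\frac{\vartheta}{3}\Big(\sum_{e\in Y}\hat w_e\Big)^{1/2}
\le\int\Big(\sum_ew_e\delta_e^2\Big)^{1/2}\le2^k.\]
The set $Y$ and the numbers $\hat w_e$ do not depend on the $\xi_e$. Thus the scalar
Chernoff bound proves the claim for all $n$ and $k$ with probability $1-O(1/N)$.

\medskip

\emph{Step 4: The cost.} When $T$ divides $n$, we apply Proposition \ref{dissection}
to the current matrix $\tilde H$, which we call $\tilde H_0$. By Step 3, the
following $T-1$ steps change entries in $\lesssim T^2\le N^{2/5}$ rows and columns.
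If $P$ consists of the corresponding unit vectors, then $\tilde H=\tilde H_0+PXP^T$
for a known matrix $X$, and
\[\tilde H^{-1}=\tilde H_0^{-1}
-\tilde H_0^{-1}PX\big(I+P^T\tilde H_0^{-1}PX\big)^{-1}P^T\tilde H_0^{-1}.\]
We maintain $P^T\tilde H_0^{-1}P$ by Proposition \ref{dissection}b, and we invert the
small matrix in every step. A product with $\tilde H^{-1}$ then costs $\lesssim N$
operations. Altogether, the cost of $T$ steps is
\[\lesssim N^{\omega/2}+TN+T^{1+2\omega}+\sum_{2^k<T}\frac{T}{2^k}\,N\,4^{k(\omega-2)}.\]
This is $\lesssim TN$ for $\omega=12/5$ and $\lesssim TN^{13/10}$ for $\omega=3$.
\end{proof}

\subsection{Concrete optimization problems}\label{concrete}

The pieces can now be assembled.

\begin{theorem}\label{main}
Fix $r\in(0,1/2]$ and the number of polynomials in each $\Phi_i$. Let
$A\in\R^{N\times3}$ have unit rows at mutual distance at least $\gamma\in(0,1/2]$, let
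$\Delta\ge\Delta_A$, and let $\eps\in(0,1/2]$ satisfy $\log(1/(\gamma\eps))\le N^2$.
Given these data, a randomized algorithm finds, with probability $1-O(1/N)$, a
feasible point of problem \eqref{problem} whose value is within $\eps$ of the minimum.
It uses at most
\[\Delta^CN^{3/2+o(1)}\log\frac{1}{\gamma\eps}\]
operations. With classical matrix multiplication, the same holds with $9/5$ in place
of $3/2$.
\end{theorem}

\begin{proof}
Draw the auxiliary normals, so that (A1)--(A3) hold with probability $1-O(1/N)$. By
Theorem \ref{barrier}, the scheme from Lemma \ref{path} has
$\lesssim\sqrt N\log(1/(\gamma\eps))$ steps, and their cost is bounded in Proposition
\ref{lazy}.
\end{proof}

Our first application is the Galerkin problem from \cite{Rieger} with a separable
objective and with inclusion constraints only. If $\check b$ and $\hat b$ are the
support values of bodies with $rB\subset\check C\subset\hat C\subset\frac12B$, then
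the constraint below discretizes the requirement that the unknown body lies between
$\check C$ and $\hat C$.

\begin{corollary}\label{galerkin}
Let the $N$ rows of $A$ be drawn on $S^2$ as in Lemma \ref{random}, and let
$\eps\in[2^{-N},1/2]$. With probability $1-O(1/N)$, the following holds if the covering
radius satisfies $\delta_A\le1/2$. Let $\check b,\hat b\in\mc{C}_A$ satisfy
$r\le\check b_i\le\hat b_i\le1/2$, and let each $\varphi_i:\R\to\R$ be the maximum of a
fixed number of convex quadratics with coefficients in $[-1,1]$. Then a feasible,
$\eps$-optimal point of
\[\min_{b\in\mc{C}_A}\sum_{i=1}^N\varphi_i(b_i)\quad\text{subject to}\quad
\check b\le b\le\hat b\]
can be found with probability $1-O(1/N)$ using $N^{3/2+o(1)}\log(1/\eps)$ operations.
\end{corollary}

\begin{proof}
By Lemma \ref{random}, we can take $\Delta=\log N$ and $\gamma=N^{-4}$. Since
$\delta_A\le1/2$, every feasible $b$ satisfies $Q_{A,b}\subset B$. For $\mu\ge1$, apply
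Theorem \ref{main}, after rescaling, to the functions
\[\Phi_i(x_i):=\varphi_i(a_i^Tx_i)
+\mu\max\{0,\check b_i-a_i^Tx_i,a_i^Tx_i-\hat b_i\}.\]
We obtain $b\in\mc{C}_A$ whose penalized value exceeds the minimum of the given problem
by at most $\eps/2$. Hence $b$ violates the bounds by at most $\alpha:=CN/\mu$. The cone
$\mc{C}_A$ is closed under componentwise maxima, which correspond to convex hulls of
unions. Therefore $\max\{\check b,b/(1+\alpha/r)\}$ is feasible, and its entries differ
from those of $b$ by at most $\alpha/r$. It remains to choose $\mu=CN^2/\eps$.
\end{proof}

The second application is convex regression, where no bound on the slopes has to be
imposed.

\begin{corollary}\label{regression}
Let $y_1,\ldots,y_N$ be independent points with a fixed bounded density on the unit disc
of $\R^2$, and let $\eps\in[2^{-N},1/2]$. For arbitrary data $Y_i\in[-1,1]$, a convex
function $f$ which minimizes $\sum_i(Y_i-f(y_i))^2$ up to $\eps$ can be found with
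probability $1-O(1/N)$ using $N^{3/2+o(1)}\log(1/\eps)$ operations.
\end{corollary}

\begin{proof}
Lemma \ref{random} applies to the unit vectors $a_i$ in the directions $(y_i^T,1)^T$.
With probability $1-O(N^{-2})$, all triangles spanned by the sites have area at least
$N^{-5}$. The optimal fitted values are the projection of $(Y_i)_i$ onto a convex cone,
so they are bounded by $\sqrt N$. Their lower convex envelope is affine on such
triangles. Hence it has at each $y_i$ a supporting affine function
$y\mapsto(y^T,1)\ell_i$ with $\|\ell_i\|_2\le N^6$.

Substitute $x_i=(0,0,\frac34)^T+N^{-7}\ell_i$. The inequalities \eqref{pairs} then say
that the $i$-th affine function attains the maximum $f(y):=\max_k(y^T,1)\ell_k$ at $y_i$
for every $i$. The optimal solution above satisfies $\|x_i\|_2\le1$ and
$a_i^Tx_i\ge1/2$. The squared residuals are convex quadratics in $x_i$ which are bounded
by $CN^{14}$ on $B$, so Theorem \ref{main} applies after rescaling.
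\end{proof}

\section{Conclusion}

For well-spread normals in $\R^3$, the quadratic number of convexity constraints does not
force a quadratic cost of optimization. This suggests a design principle for the matrix
$A$: besides a small covering radius $\delta_A$, it should have a small value of
$\Delta_A$, and a random perturbation on the scale of the mesh achieves both. Several
groups of questions are left open.

\medskip

\emph{Cluster 1: Structured normals.}\\
Can the factor $\Delta^C$ be removed from Theorem \ref{main}? Is there a subquadratic
method for regular grids, where a section may contain many normals and have almost no
volume?

\medskip

\emph{Cluster 2: Higher dimensions and other functionals.}\\
Theorem \ref{barrier} holds in every dimension, but Section \ref{linsec} relies on the
topology of $S^2$. Does the graph $\mc{E}(x)$ have small separators for $d\ge4$? Can
functionals which are not separable, such as the volume, be treated at the same cost?

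\medskip

\emph{Cluster 3: Practical computations.}\\
We have neither analyzed rounding errors nor implemented the method, and the factors hidden
in $N^{o(1)}$ are large. Can $\Lambda$ be reduced to a power of $\log N$? How does the
barrier behave under long steps?

\end{document}
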